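# Trellis States, Lists, and Look-Ahead for Gaussian Wyner-Ziv Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate cost of limiting a Wyner-Ziv decoder is determined for scalar, memoryless, jointly Gaussian sources with mean-square error distortion. The encoder and block length are unrestricted, and entropy coding and common randomness are permitted. If the decoder has $L$ trellis states, or keeps $L$ candidates while reading the side information, the least excess over the Wyner-Ziv rate is $(V/2+o(1))\ln\ln L/\ln L$ for an explicit constant $V$. If it keeps one candidate and reads $\ell$ symbols ahead, the least excess is $\sqrt{(V+o(1))\ln\ell/\ell}$. For arbitrary combinations of list size and look-ahead, the lower bound is asymptotically at least $3/4$ of the upper bound. The laws also govern the corner points of the Berger-Tung region when the side information is the output of a Gaussian test channel.

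## I. Introduction

Wyner-Ziv (WZ) coding [1] is the basic step of distributed source (DS) coding. Şener, Kramer, Shamai, Böhnke, and Xu [2] use it with a scalar modulo interval to reach the corner points of the Gaussian Berger-Tung region. Their implementation uses short polar codes and list decoding. Earlier designs use cosets of trellis codes and Viterbi decoding [3].

Such decoders draw on two resources. They read ahead in the side information before deciding, and they postpone decisions by keeping a list. Designs with limited resources back off from the ideal rates or distortions, and one would like to know how much of this loss no code can avoid. We determine the leading term of the unavoidable loss for each resource.

### A. Lists and Look-Ahead

Weissman and El Gamal [4] introduced WZ coding with limited look-ahead. They showed that causal decoding removes the gain of binning, and they gave an infinite-letter rate expression for each fixed look-ahead. For channel coding, the dependence of the error probability on trellis size, computation, and list size is classical [5]–[7]. Sequential binning for lossless DS coding is studied in [8].

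For block codes, the redundancy of Slepian-Wolf coding is treated in [9]. Second-order WZ rates under an excess-distortion criterion are bounded in [10], [11] and determined for finite alphabets, under regularity conditions, in [12]. Our constant $V$ is the Gaussian version of a conditional information variance that appears in [9], [11], [12].

These results do not tell us how many states a WZ decoder needs. A trellis may be arbitrarily long, so block-length converses do not apply. Moreover, a WZ decoder need not recover any codeword, so channel coding converses do not apply either. To our knowledge, even the order of the excess rate in the number of states was unknown.

### B. Contributions and Organization

Consider a jointly Gaussian source and side information with correlation coefficient $\rho$, where $0<|\rho|<1$. Let the WZ rate be $R_{\rm WZ}>0$ nats and define

$$\beta=\rho^2\big(1-e^{-2R_{\rm WZ}}\big),\qquad V=\beta-\beta^2/2. \tag{1}$$

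We prove the following for codes that operate within $\epsilon$ nats of $R_{\rm WZ}$ as $\epsilon\to0$.

- Without look-ahead, the necessary and sufficient list size is $\exp\big((V/2+o(1))\,\epsilon^{-1}\ln(1/\epsilon)\big)$. The same holds for the number of states of a Viterbi decoder.
- Without a list, the necessary and sufficient look-ahead is $(2V+o(1))\,\epsilon^{-2}\ln(1/\epsilon)$. A list of size $e^{O(1/\epsilon)}$ does not change this expression.
- Both laws hold for the WZ stage at a Berger-Tung corner point, if its side information is the second source observed through a Gaussian test channel.

The converse holds for every encoder. It shows that any good decoder must behave, on average, as if it had recovered a codeword. It then slides a burst of unfavorable side information along the block, in the spirit of the noise bursts of [6]. The matching scheme uses a modulo interval as in [2], [13]. We limit only how the decoder uses the side information, and we do not claim efficient encoding or message unpacking.

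Sec. II defines the model and Sec. III states the results. Sec. IV proves the converse, Sec. V analyzes the coding scheme, and Sec. VI concludes.

## II. Preliminaries

### A. Notation

Logarithms are natural unless marked. Bold letters are strings of length $n$, and $X^t=(X_1,\dots,X_t)$. The value $x\bmod A$ lies in $[-A/2,A/2)$. The standard Gaussian density is $\varphi$, and $o_P(1)$ is a term that vanishes in probability.

We use the Donsker-Varadhan inequality for the divergence:

$$\mathrm E_Q[f]\le D(Q\|P)+\ln \mathrm E_P[e^f]. \tag{2}$$

Choosing $f$ linear gives

$$\|\mathrm E_Q[\mathbf X]-\boldsymbol\mu\|^2\le 2\sigma^2D\big(Q\,\|\,\mathcal N(\boldsymbol\mu,\sigma^2I)\big). \tag{3}$$

We also use the strong functional representation lemma.

**Lemma 1** ([14]). *Let $\mathbf X$ and $O$ be Euclidean random vectors with $I=I(\mathbf X;O)<\infty$. There are a random variable $\Omega$ independent of $\mathbf X$, a discrete function $W$ of $(\mathbf X,\Omega)$, and a function $O'$ of $(W,\Omega)$ such that $(\mathbf X,O')$ is distributed as $(\mathbf X,O)$ and $H(W|\Omega)\le I+c\ln(I+2)$. Here $c$ is an absolute constant.*

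### B. Wyner-Ziv Rates

Let $(X_t,Y_t)$ be independent and identically distributed (i.i.d.) zero-mean Gaussian pairs with $0<|\rho|<1$. Fix a distortion $0<\mathcal D<\sigma_{x|y}^2$, so that $R_{\rm WZ}=\frac12\ln(\sigma_{x|y}^2/\mathcal D)$.

After scaling, we may assume that $\rho>0$ and that both variances are $1/(1-\rho^2)$. We then have

$$\mathbf Y=\rho\mathbf X+\mathbf G,\qquad \mathbf X=\rho\mathbf Y+\mathbf Z,$$

where $\mathbf G$ and $\mathbf Z$ are standard Gaussian and independent of $\mathbf X$ and $\mathbf Y$, respectively. The distortion becomes $d=\mathcal D/\sigma_{x|y}^2$, and $\beta=\rho^2(1-d)$.

A code has common randomness $\Omega$ that is independent of $(\mathbf X,\mathbf Y)$, e.g., a dither. The encoder maps $(\mathbf X,\Omega)$ to a discrete message $W$. Write $T=(W,\Omega)$. The decoder maps $(T,\mathbf Y)$ to $\hat{\mathbf X}$. The rate is $H(W|\Omega)/n$, and we require $\mathrm E\|\mathbf X-\hat{\mathbf X}\|^2\le nd$.

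### C. Decoders with a List and Look-Ahead

**Definition.** A decoder is an *$(L,\ell)$-decoder* if, for each $t$, there are $L$ functions of $(T,Y^{\min(t+\ell,n)})$ such that $\hat X^t$ always equals one of them.

The functions are arbitrary, and the final choice among them may depend on all of $\mathbf Y$. The definition includes the following cases.

- A Viterbi decoder on any trellis with at most $L$ states per depth is an $(L,0)$-decoder, since the survivors form the list. The trellis may depend on $T$, and the metrics and outputs of the branches at depth $t$ may depend on $(T,Y^t)$.
- The M-algorithm [15] with $L$ paths is an $(L,0)$-decoder.
- The decoders of [4] are the $(1,\ell)$-decoders.
- A decoder that processes blocks of length $N$ by any method, and passes $L$ candidates from each block to the next, is an $(L,N-1)$-decoder. Lists used within a block, as in [2], are not restricted.

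Concatenating independent copies of a code preserves the rate, the distortion, and the pair $(L,\ell)$.

The *excess rate* $\epsilon^*(L,\ell)$ is the infimum of the rate minus $R_{\rm WZ}$, taken over all $n$ and all codes with an $(L,\ell)$-decoder.

## III. The Excess Rate

### A. Main Results

**Theorem 1.** *Consider the source and codes of Sec. II. Let $\epsilon\to0$ and $\lambda=\ln(1/\epsilon)$. Let $L\ge1$ and $\ell\ge0$ vary so that the following limits exist and are finite:*

$$\frac{2\epsilon\ln L}{V\lambda}\to r_1,\qquad \frac{\epsilon^2\ell}{2V\lambda}\to r_2. \tag{4}$$

*(a) If $r_1+r_2>1$, then $\epsilon^*(L,\ell)\le\epsilon$ for small $\epsilon$. For $\ell=0$, a Viterbi decoder with at most $L$ states suffices.*

*(b) If some $\omega>0$ satisfies*

$$\frac1{\sqrt{\omega+r_2}}-\frac{r_1}{4\omega}>1, \tag{5}$$

*then $\epsilon^*(L,\ell)\ge\epsilon$ for small $\epsilon$.*

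**Corollary 1.** *If $L\to\infty$ and $\ell=o\big((\ln L)^2/\ln\ln L\big)$, then*

$$\epsilon^*(L,\ell)=(1+o(1))\,\frac{V\ln\ln L}{2\ln L}, \tag{6}$$

*and Viterbi decoders with at most $L$ states attain (6). If $\ell\to\infty$ and $\ln L=o(\sqrt{\ell\ln\ell})$, then*

$$\epsilon^*(L,\ell)=(1+o(1))\sqrt{\frac{V\ln\ell}{\ell}}. \tag{7}$$

*In general, let $\epsilon_0\in(0,1)$ solve*

$$4\epsilon_0\ln L+\epsilon_0^2\,\ell=2V\ln(1/\epsilon_0). \tag{8}$$

*As $L+\ell\to\infty$, we have $3/4-o(1)\le\epsilon^*(L,\ell)/\epsilon_0\le1+o(1)$.*

*Proof.* We have $\epsilon_0\to0$. Pass to a subsequence on which the ratios (4), evaluated at $\epsilon_0$, converge. By (8), the limits are $1-r$ and $r$ for some $r\in[0,1]$. For $\epsilon=c\,\epsilon_0$ they are $c(1-r)$ and $c^2r$.

Part (a) applies for every $c>1$. Part (b), with $\omega=c^2w$, applies whenever

$$c<(w+r)^{-1/2}-\frac{1-r}{4w}.$$

For $w=1/2$, the right side is at least $3/4$ because $(1+z)^{-1/2}\ge1-z/2$. For $r=0$ it equals $1$ at $w=1/4$. For $r=1$ it tends to $1$ as $w\to0$. The hypotheses of (6) and (7) give $r=0$ and $r=1$, respectively, and solving (8) in these cases gives the two formulas. ∎

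### B. Successive Decoding of Two Sources

Let $(X_1,X_2)$ be jointly Gaussian with correlation coefficient $0<|\rho_{12}|<1$. Let $U_1,U_2$ be the sources plus independent Gaussian noises. Consider the Berger-Tung corner point with

$$R_1=I(X_1;U_1|U_2),\qquad R_2=I(X_2;U_2),$$

and distortions $\mathcal D_i=\sigma^2_{x_i|u_1,u_2}$. By Lemma 1, encoder 2 can deliver an exact i.i.d. string $\mathbf U_2$ at rate $R_2+O(\ln n/n)$.

**Corollary 2.** *Suppose that source 1 is recovered by an $(L,\ell)$-decoder that has access to encoder 2 only through the side information $\mathbf Y=\mathbf U_2$. The least excess over $R_1$ that achieves $(\mathcal D_1,\mathcal D_2)$ then obeys Corollary 1 with*

$$\beta=\rho_{12}^2\big(1-e^{-2R_1}\big)\big(1-e^{-2R_2}\big).$$

*Proof.* The squared correlation of $X_1$ and $U_2$ is $\rho_{12}^2(1-e^{-2R_2})$, and the WZ rate at distortion $\mathcal D_1$ is $R_1$. It remains to check that $\mathcal D_2$ requires no further rate.

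Write $X_2=c_1X_1+c_2U_2+N$, where $N$ is independent of $(X_1,U_2)$. The estimate $c_1\hat X_1+c_2U_2$ has distortion at most $c_1^2\mathcal D_1+\mathrm E[N^2]=\mathcal D_2$. ∎

The example of [2] has $\rho_{12}=0.8$ and rates of 1 and 2 bits, so $\beta=0.45$ and $V\approx0.349$. A trellis decoder thus loses about $0.174\ln\ln L/\ln L$ nats for large $L$.

## IV. Converse

We prove Theorem 1(b). Suppose that codes of rate at most $R_{\rm WZ}+\epsilon$ exist along a sequence $\epsilon\to0$. Fix $\omega>0$ and $\eta\in(0,1)$.

Divide time into *cells* of length $v=\lceil\epsilon^{-1/2}\rceil$ and *blocks* of length $a$, where $a$ is a multiple of $v$ with

$$\frac{\epsilon^2a}{2V\lambda}\to\omega.$$

Increase $\ell$ to a multiple of $v$, which does not change $r_2$. By concatenation, we may assume $n=Na$ for an integer $N$. A subscript $C$ restricts a string to cell $C$, and a subscript $j$ on a bold letter restricts it to block $j$.

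### A. Structure of a Good Code

Define the average divergence

$$\Delta=\mathrm E\Big[D\big(P_{\mathbf X|T,\mathbf Y}\,\big\|\,\mathcal N(\hat{\mathbf X},dI)\big)\Big].$$

The distortion constraint gives

$$\Delta\le\tfrac n2\ln(2\pi e d)-h(\mathbf X|T,\mathbf Y)=I(T;\mathbf X|\mathbf Y)-nR_{\rm WZ}.$$

Since $I(T;\mathbf X,\mathbf Y)\le H(W|\Omega)$, we obtain

$$I(T;\mathbf Y)+\Delta\le n\epsilon. \tag{9}$$

We will use the smallness of $\Delta$ to show that $I(T;\mathbf Y)$ is large. Define

$$\mathbf F=\rho(\hat{\mathbf X}-\rho\mathbf Y),\qquad \mathbf b=\mathrm E[\mathbf F\,|\,T,\mathbf X].$$

We have $\mathrm E\|\mathbf b\|^2\le\mathrm E\|\mathbf F\|^2\le4n$. The noise $\mathbf G$ is independent of $(T,\mathbf X)$, and hence of $\mathbf b$. The next lemma says that the decoder output is nearly affine in $\mathbf G$, as it would be after decoding a codeword.

**Lemma 2.** *We have*

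$$\mathrm E\|\mathbf F-(\mathbf b-\beta\mathbf G)\|^2\le8\Delta. \tag{10}$$

*Moreover, $\|\mathbf b_C\|^2/v\to\beta-\beta^2$ in probability for a uniformly chosen cell $C$.*

*Proof.* Let $\mathbf Y^*=\rho\mathbf X+\mathbf G^*$ with an independent copy $\mathbf G^*$ of the noise. Let $\hat{\mathbf X}^*$ and $\mathbf F^*$ be computed from $(T,\mathbf Y^*)$.

Updating the prior $\mathcal N(\hat{\mathbf X},dI)$ with the observation $\mathbf Y^*$ gives a Gaussian law with variance $d/(1+\rho^2d)$ and mean

$$\boldsymbol\mu=\frac{\hat{\mathbf X}+d\rho\mathbf Y^*}{1+\rho^2d}.$$

By the chain rule, the average divergence of $P_{\mathbf X|T,\mathbf Y,\mathbf Y^*}$ from this law is at most $\Delta$. Thus (3) gives

$$\mathrm E\big\|\mathrm E[\mathbf X|T,\mathbf Y,\mathbf Y^*]-\boldsymbol\mu\big\|^2\le\frac{2d\Delta}{1+\rho^2d}.$$

The same bound holds for the vector $\boldsymbol\mu^*$ obtained by exchanging the two observations. Direct calculation gives

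$$(\mathbf F+\beta\mathbf G)-(\mathbf F^*+\beta\mathbf G^*)=\rho(1+\rho^2d)(\boldsymbol\mu-\boldsymbol\mu^*).$$

The mean square of this difference is therefore at most $16\Delta$. Given $(T,\mathbf X)$, the two terms on the left are i.i.d. with mean $\mathbf b$. This proves (10).

Next, divergence from a product law is superadditive. The average divergence of $P_{\mathbf X_C|T,\mathbf Y}$ from $\mathcal N(\hat{\mathbf X}_C,dI)$ is thus at most $v\epsilon\to0$. By Pinsker's inequality, we may treat $(\mathbf X-\hat{\mathbf X})_C$ as $\mathcal N(0,dI)$ and independent of $\mathbf F_C$, with vanishing error in total variation. Since $\rho\mathbf Z=\mathbf F+\rho(\mathbf X-\hat{\mathbf X})$, we get

$$\|\mathbf F_C\|^2/v=\rho^2-\rho^2d+o_P(1)=\beta+o_P(1).$$

By (10) and the independence of $\mathbf b$ and $\mathbf G$, the left side also equals $\|\mathbf b_C\|^2/v+\beta^2+o_P(1)$. ∎

Let $\tilde{\mathbf b}$ be obtained by rescaling each $\mathbf b_C$ to have squared norm exactly $v(\beta-\beta^2)$. Use a fixed direction if $\mathbf b_C=0$. Every cell contributes a nonnegative amount to $\langle\tilde{\mathbf b},\mathbf b\rangle$. For a uniformly chosen block $j$, Lemma 2 therefore gives

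$$\langle\tilde{\mathbf b}_j,\mathbf b_j\rangle/a\ge\beta-\beta^2-o_P(1). \tag{11}$$

### B. Using the List

Let $u_j=\min(ja+\ell,n)$ for $j\ge1$, and let $u_0=0$. Let $J_j\in\{1,\dots,L\}$ be the first position of $\hat X^{ja}$ in the list at time $ja$. Define

$$\pi_j=P(J_j\,|\,T,Y^{u_j}),\qquad \bar{\mathbf F}_j=\mathrm E[\rho\mathbf Z_j\,|\,T,Y^{u_j},J_j].$$

The block $\hat{\mathbf X}_j$ is a function of $(T,Y^{u_j},J_j)$, and this triple is a function of $(T,\mathbf Y)$. Jensen's inequality and (3) give

$$\sum_j\mathrm E\|\bar{\mathbf F}_j-\mathbf F_j\|^2\le\mathrm E\big\|\mathrm E[\mathbf X|T,\mathbf Y]-\hat{\mathbf X}\big\|^2\le2\Delta.$$

By (9) and (10), the errors $\mathbf e_j=\bar{\mathbf F}_j-\mathbf b_j+\beta\mathbf G_j$ thus satisfy

$$\sum_j\mathrm E\|\mathbf e_j\|^2\le18n\epsilon. \tag{12}$$

Now consider the information density

$$\Phi_u(\mathbf y)=\ln\frac{p(y^u|T)}{p(y^u)},\qquad \Phi_0=0.$$

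For any fixed $\mathbf h$ supported on block $j$, Bayes' rule and the Gaussian densities give

$$e^{\Phi_{u_j}(\mathbf Y+\mathbf h)-\Phi_{u_j}(\mathbf Y)}=\mathrm E\Big[e^{\langle\mathbf h,\rho\mathbf Z\rangle-\rho^2\|\mathbf h\|^2/2}\,\Big|\,T,Y^{u_j}\Big].$$

Keep only the part of this expectation on which $J_j$ takes its realized value, and apply Jensen's inequality. Almost surely, and simultaneously for all such $\mathbf h$, we obtain

$$\Phi_{u_j}(\mathbf Y+\mathbf h)-\Phi_{u_j}(\mathbf Y)\ge\ln\pi_j+\langle\mathbf h_j,\bar{\mathbf F}_j\rangle-\tfrac12\|\mathbf h_j\|^2. \tag{13}$$

Finally, set $\Lambda_j=\Phi_{u_j}(\mathbf Y)-\Phi_{u_{j-1}}(\mathbf Y)$. We have

$$\mathrm E[1/\pi_j]\le L,\qquad \mathrm E\big[e^{-\Lambda_j}\big]=1,\qquad \mathrm E\big[e^{\|\bar{\mathbf F}_j\|^2/4}\big]\le2^{a/2}, \tag{14}$$

where the last bound follows by Jensen's inequality.

### C. A Sliding Burst

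Define

$$\tau=\sqrt{\frac{2(1-\eta)\lambda}{V(a+\ell)}},\qquad \mathbf h=\tau\big(\tilde{\mathbf b}-\beta\mathbf G/2\big).$$

For $j=1,\dots,N$, let $\mathbf G^{[j]}$ equal $\mathbf G-\mathbf h$ on the window $((j-1)a,u_j]$ and equal $\mathbf G$ elsewhere. Let $\mathbf G^{[N+1]}=\mathbf G$.

Each random variable in Sec. IV-B is a fixed function $f(T,\mathbf X,\mathbf G)$. We write $f^{[j]}=f(T,\mathbf X,\mathbf G^{[j]})$. For example, $\mathbf Y^{[j]}=\rho\mathbf X+\mathbf G^{[j]}$.

Given $(T,\mathbf X)$, the modified noise on the window has law $\mathcal N(-\tau\tilde{\mathbf b},s^2I)$, where $s=1+\tau\beta/2$. Let $m\le a+\ell$ be the window length. The log-likelihood ratio of the modified and original laws, evaluated at $\mathbf G^{[j]}$, is

$$-m\ln s+\tfrac12(s^2-1)\|\mathbf G\|^2-s\tau\langle\mathbf G,\tilde{\mathbf b}\rangle+\tfrac12\tau^2m(\beta-\beta^2),$$

with all strings restricted to the window. Its variance is $O(\lambda)$, and its mean is

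$$\tfrac12m\tau^2\big(V+O(\tau)\big)\le(1-\eta+o(1))\lambda.$$

By Chebyshev's inequality, the likelihood ratio exceeds $\epsilon^{-1+\eta/2}$ with probability $o(1)$. Uniformly in $j$ and in the set $\mathcal E$, we thus have

$$\Pr\big[(T,\mathbf X,\mathbf G^{[j]})\in\mathcal E\big]\le\epsilon^{-1+\eta/2}\Pr\big[(T,\mathbf X,\mathbf G)\in\mathcal E\big]+o(1). \tag{15}$$

The divergence between the two laws is at most $\lambda$ for small $\epsilon$. Hence (2) and (14) give

$$\mathrm E\big[\ln\pi_j^{[j]}\big]\ge-\ln L-\lambda,\qquad \mathrm E\big[\Lambda_j^{[j]}\big]\ge-\lambda,\qquad \mathrm E\big\|\bar{\mathbf F}_j^{[j]}\big\|^2=O(a). \tag{16}$$

**Lemma 3.** *For a uniformly chosen block $j$, we have*

$$\mathrm E\big\langle\mathbf h_j,\bar{\mathbf F}_j^{[j]}\big\rangle\ge(V-o(1))\,\tau a.$$

*Proof.* By (12), the event $\|\mathbf e_j\|^2>\epsilon^{\eta/4}a$ has probability at most $18\epsilon^{1-\eta/4}$. Thus (15) gives $\|\mathbf e_j^{[j]}\|^2/a=o_P(1)$. We also have $\|\mathbf h_j\|^2/a=o_P(1)$. Therefore

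$$\begin{aligned}\frac{\langle\mathbf h_j,\bar{\mathbf F}_j^{[j]}\rangle}{\tau a}&=\frac1a\big\langle\tilde{\mathbf b}_j-\beta\mathbf G_j/2,\ \mathbf b_j-\beta\mathbf G_j\big\rangle+o_P(1)\\&\ge\beta-\beta^2+\beta^2/2-o_P(1)=V-o_P(1).\end{aligned}$$

Here we used (11) and the independence of $\mathbf G$ and $\mathbf b$.

It remains to bound the contribution of an exceptional event $\mathcal E$ of probability $o(1)$. By the Cauchy-Schwarz inequality, its magnitude is at most

$$\left(\frac{\mathrm E\|\bar{\mathbf F}_j^{[j]}\|^2}{a}\right)^{1/2}\left(\frac{\mathrm E\big[\|\mathbf h_j\|^2\,1_{\mathcal E}\big]}{\tau^2a}\right)^{1/2}.$$

The first factor is bounded by (16). The second vanishes because $\|\mathbf h_j\|^2/(\tau^2a)$ has a bounded second moment. ∎

### D. Summing over the Blocks

We have the telescoping identity

$$\Phi_n(\mathbf Y)=\sum_{j=1}^N\Big[\Phi_{u_j}\big(\mathbf Y^{[j+1]}\big)-\Phi_{u_j}\big(\mathbf Y^{[j]}\big)+\Lambda_j^{[j]}\Big].$$

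On the first $u_j$ coordinates, $\mathbf Y^{[j+1]}-\mathbf Y^{[j]}$ equals $\mathbf h_j$ on block $j$ and is zero elsewhere. The modified laws are absolutely continuous with respect to the original law, so (13) applies at $\mathbf Y^{[j]}$.

Take expectations, and use (9), (16), Lemma 3, and $\mathrm E\|\mathbf h_j\|^2=O(\lambda)$. The result is

$$n\epsilon\ge I(T;\mathbf Y)\ge N\big[(V-o(1))\tau a-\ln L-O(\lambda)\big].$$

Dividing by $n\epsilon=Na\epsilon$ and taking the limit gives

$$1\ge\sqrt{\frac{1-\eta}{\omega+r_2}}-\frac{r_1}{4\omega}.$$

For small $\eta$, this contradicts (5). Theorem 1(b) follows. ∎

## V. Tree and Trellis Coding with a Modulo Operator

We prove Theorem 1(a). Choose $\eta\in(0,1)$ with $(1-\eta)^2(r_1+r_2)>1+2\eta$. Set

$$\epsilon'=(1-\eta)\epsilon,\qquad A=\lambda,\qquad B=\lceil(\epsilon\lambda)^{-2}\rceil,$$

$$n_1=B\lceil\lambda^6\rceil,\qquad n_0=\lceil\lambda^3/\epsilon\rceil,\qquad n=n_1+n_0.$$

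Thus $n\sim\lambda^4/\epsilon^2$, and $n_0\le B$ for small $\epsilon$. We describe a random experiment that produces a description $O$ from $\mathbf X$. Lemma 1 will turn this experiment into an encoder.

### A. Test Channel

We use the modulo structure of [2], [13] with Gaussian encoder noise. Let $\alpha=\sqrt{1-d}$, let the $\tilde Z_t\sim\mathcal N(0,d)$ be i.i.d. and independent of the sources, and define

$$U_t=(\alpha X_t+\tilde Z_t)\bmod A,\qquad Z_t'=\alpha Z_t+\tilde Z_t.$$

Then $Z_t'$ is standard Gaussian, and the estimate $\rho Y_t+\alpha Z_t'$ has distortion $d$.

We may write $Z_t'=\mu_t-\sqrt\beta\,G_t$, where $\mu_t=\alpha(1-\rho^2)X_t+\tilde Z_t$ has variance $1-\beta$ and is independent of $G_t$. Split the decoding metric as

$$\ln\big(A\varphi(Z_t')\big)=m_t+\xi_t,$$

where

$$m_t=\ln\frac A{\sqrt{2\pi}}-\frac{\mu_t^2+\beta}2,\qquad \xi_t=\sqrt\beta\,\mu_tG_t-\frac\beta2\big(G_t^2-1\big).$$

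The term $m_t$ is a function of $(X_t,\tilde Z_t)$. Its mean is $\bar m=\ln(A/\sqrt{2\pi e})$, which tends to infinity, and $m_t\le\bar m+1/2$. The $\xi_t$ are i.i.d. and subexponential, with mean zero and variance

$$\beta(1-\beta)+\beta^2/2=V.$$

### B. Encoder

The local code rate follows $m_t$, so that only the fluctuations of $\xi_t$ matter. Divide the first $n_1$ times into segments of length $B$. To each segment assign

$$\max\Big\{0,\ \Big\lfloor\sum\nolimits_t(m_t-\epsilon')\big/\ln2\Big\rfloor\Big\}$$

bits, where the sum is over the segment, and spread these bits evenly over its times. Assign no bits to the last $n_0$ times.

Let $k_t$ be the number of bits assigned up to time $t$. For small $\epsilon$, the *profile* $\mathbf k$ satisfies

$$H(\mathbf k)=O(\lambda^7),\qquad k_n\le2n\bar m,\qquad \mathrm E[k_n]\ln2\ge n_1(\bar m-\epsilon')-O(\lambda^6). \tag{17}$$

Each profile defines a tree whose nodes at depth $t$ are the binary strings of length $k_t$. It also defines a trellis whose state at depth $t$ consists of the last $\nu=\lfloor\log_2L\rfloor$ of these bits, padded with zeros. A trellis branch is a state together with the new bits. We use the trellis for Viterbi decoding and the tree otherwise.

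Give every branch, for every profile, an independent label uniform on $[-A/2,A/2)$. Given $\mathbf k$, choose a path $\Pi$ uniformly and independently of everything else. Let $c_t(\Pi)$ be its labels, and set

$$\Theta_t=\big(U_t-c_t(\Pi)\big)\bmod A,\qquad O=(\mathbf k,\boldsymbol\Theta).$$

Thus $O$ specifies a shifted code that contains $\mathbf U$.

### C. Decoder

For a branch at depth $t$ with label $c$, the decoder computes

$$z=(\Theta_t+c-\alpha\rho Y_t)\bmod A.$$

The branch has metric $\ln(A\varphi(z))$ and output $\rho Y_t+\alpha z$. On the true path, $z=Z_t'\bmod A$. The Fano metric [16] of a path of depth $t$ is the sum of its branch metrics minus $k_t\ln2$.

On the trellis, the Viterbi algorithm selects a path of depth $n$ with the largest metric. This is an $(L,0)$-decoder.

On the tree, the *score* of a node at depth $t$ is the largest Fano metric of the node and its descendants up to depth $\min(t+\ell,n)$. At each depth, the decoder keeps the $L$ best-scoring children of the nodes kept before, or all children if there are fewer. It finally selects the best node at depth $n$. This is an $(L,\ell)$-decoder.

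### D. Error Probability

Define

$$S_t=\sum_{i\le t}(m_i+\xi_i)-k_t\ln2,\qquad M_t=\max_{0\le s\le\min(t,n_1)}S_s.$$

Let $\mathcal G$ be the event that $|Z_t'|<A/2$ for all $t$, that $S_n\ge M_n+1/\epsilon$, and that

$$\max_{t\le u\le\min(t+\ell,n)}S_u\ge M_t-\ln L+1/\epsilon\quad\text{for }1\le t\le n. \tag{18}$$

On $\mathcal G$, the true path has Fano metric $S_t$ at depth $t$.

**Lemma 4.** $\Pr[\mathcal G^c]=o(\epsilon^{1+\eta})$.

*Proof.* Let $\mathcal A$ be the event that the following three conditions hold:

- $|Z_t'|<A/2$ for all $t$;
- the sums of $\xi_t$ and of $m_t-\bar m$ over every interval of length at most $B$ have magnitude at most $1/\epsilon$;
- the sum of $\xi_t$ over every interval has magnitude at most $n_0/2$.

Gaussian tail bounds, Bernstein's inequality, and a union bound give $\Pr[\mathcal A^c]\le e^{-c\lambda^2}$ for some $c>0$.

Let $\Psi_t=\sum_{i\le t}(\xi_i+\epsilon')$. On $\mathcal A$, the choice of profile gives

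$$|S_t-\Psi_t|\le3/\epsilon\quad(t\le n_1),\qquad S_t-\Psi_t\ge t-n_1-4/\epsilon\quad(t\ge n_1).$$

In particular, $S_n-M_n\ge n_0/2-7/\epsilon\ge1/\epsilon$.

Suppose that $\mathcal A$ holds but (18) fails at $t$. Then $t+\ell<n$, and some $s\le t$ satisfies $\Psi_u-\Psi_s\le-\ln L+8/\epsilon$ for both $u=t$ and $u=t+\ell$. Round $s$ and $t$ down to multiples of $B$. This changes each of $\Psi_s,\Psi_t,\Psi_{t+\ell}$ by at most $2/\epsilon$. Adding the two inequalities gives

$$2(\Psi_t-\Psi_s)+(\Psi_{t+\ell}-\Psi_t)\le-2\ln L+24/\epsilon. \tag{19}$$

For $\theta=\epsilon'/V$, Taylor expansion gives

$$\ln\mathrm E\big[e^{-2\theta(\xi_1+\epsilon')}\big]=O(\epsilon^3),\qquad \ln\mathrm E\big[e^{-\theta(\xi_1+\epsilon')}\big]=-\frac{\epsilon'^2}{2V}+O(\epsilon^3).$$

Since $n\epsilon^3\to0$, the Chernoff bound shows that (19) has probability at most

$$\exp\left(-\frac{2\epsilon'\ln L}V-\frac{\epsilon'^2\ell}{2V}+O(1)\right)\le\epsilon^{1+2\eta}$$

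for small $\epsilon$. A union bound over the $O(\lambda^{12})$ rounded pairs $(s,t)$ completes the proof. ∎

Now condition on $\mathbf X,\mathbf Y,\tilde{\mathbf Z},\Pi$ and the labels of $\Pi$, and suppose that $\mathcal G$ holds. All other branches have independent uniform values $z$, for which $\mathrm E[A\varphi(z)]\le1$. A wrong path can leave the true path only at a depth $s<n_1$.

*Tree.* At most $2^{k_u-k_s}$ nodes of depth $u$ leave the true path at depth $s$. Each has expected exponentiated Fano metric at most $e^{S_s}2^{-(k_u-k_s)}$. Sum the exponentiated metrics over all nodes that leave before depth $t$. The expected sum is at most $n^2e^{M_t}$.

If the true path is dropped at depth $t$, then $L$ wrong nodes have scores at least as large as its score. By (18), the sum is then at least $e^{M_t+1/\epsilon}$. Markov's inequality bounds the probability of this event by $n^2e^{-1/\epsilon}$. The same bound holds for a wrong final selection, since $S_n\ge M_n+1/\epsilon$.

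*Trellis, with $\ell=0$.* An error requires a detour from the true path whose metric is at least that of the true segment. A detour from depth $s$ that rejoins at depth $u$ has its last $\nu$ bits prescribed, so there are at most $2^{k_u-k_s-\nu}$ such detours. By Markov's inequality and (18), one of them wins with probability at most

$$2^{-\nu}e^{S_s-S_u}\le2e^{-1/\epsilon}.$$

For the detours from depth $s$ that never rejoin, the bound is $e^{S_s-S_n}\le e^{-1/\epsilon}$.

A union bound over depths costs only a power of $1/\epsilon$ in either case. Let $P_e$ be the probability that the selected path is wrong or that some $|Z_t'|\ge A/2$. By Lemma 4, we can fix the labels so that

$$P_e\le\epsilon^{1+\eta}. \tag{20}$$

### E. Rate and Distortion

We have

$$I(\mathbf X;O)\le H(\mathbf k)+n\ln A-h(\boldsymbol\Theta|\mathbf X,\mathbf k)$$

and

$$\begin{aligned}h(\boldsymbol\Theta|\mathbf X,\mathbf k)&=h(\mathbf U|\mathbf X,\mathbf k)+I(\Pi;\boldsymbol\Theta|\mathbf X,\mathbf k)\\&\ge n\,h(\tilde Z_1\bmod A)-H(\mathbf k)+\mathrm E[k_n]\ln2-H(\Pi|\mathbf X,O).\end{aligned}$$

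The noise $\mathbf G$ is independent of $(\mathbf X,O,\Pi)$. Fano's inequality and (20) therefore give

$$H(\Pi|\mathbf X,O)=H(\Pi|\mathbf X,\mathbf Y,O)\le\ln2+2n\bar mP_e=o(n\epsilon).$$

Reducing $\tilde Z_1$ modulo $A$ loses at most the entropy of the integer quotient, which is $o(\epsilon)$. Thus $h(\tilde Z_1\bmod A)\ge\frac12\ln(2\pi ed)-o(\epsilon)$. Inserting (17), we obtain

$$I(\mathbf X;O)\le n(R_{\rm WZ}+\epsilon')+n_0\bar m+o(n\epsilon)=n\big(R_{\rm WZ}+\epsilon'+o(\epsilon)\big).$$

Lemma 1 gives an encoder with an additional rate of $O(\ln n/n)=o(\epsilon)$. It preserves the joint law of $(\mathbf X,\mathbf Y,O)$ because $O\leftrightarrow\mathbf X\leftrightarrow\mathbf Y$ forms a Markov chain.

Outside the event counted in (20), the output is $\rho Y_t+\alpha Z_t'$. On that event, we still have $|X_t-\hat X_t|\le|Z_t|+A/2$. The distortion is thus at most

$$d+A^2P_e+4\,\mathrm E\big[Z_1^2\,1\{|Z_1|>A/2\}\big]=d+O(\lambda^2\epsilon^{1+\eta}).$$

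All estimates are uniform for design distortions near $d$. Designing for $d-\epsilon^{1+\eta/2}$ therefore meets the distortion constraint and adds only $o(\epsilon)$ to the rate. The resulting rate is below $R_{\rm WZ}+\epsilon$ for small $\epsilon$. This proves Theorem 1(a). ∎

## VI. Conclusions

We determined the leading term of the excess rate of scalar quadratic Gaussian WZ coding with limited decoder list size or trellis size, and with limited look-ahead. One variance governs both laws. To close the gap to the WZ rate, the list size must grow exponentially in the inverse gap, whereas the look-ahead need only grow polynomially.

When both terms on the left of (8) are comparable, our bounds differ by a factor of up to $4/3$. We conjecture that (8) is exact there too, but we have not proved this. It also remains open whether a second encoder designed jointly with the WZ stage can improve on the constant in Corollary 2.
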